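# A Short Proof of the Link between MLPs and SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Collobert and Bengio which describes an optimal Multi-Layer Perceptron (MLP) as a family of Support Vector Machines (SVMs): one for the output layer and one for each hidden unit, with shared support vectors. We first show that the MLP solves a single convex problem. Every SVM of the family is this problem with some variables frozen, so the three claims of the theorem follow together. We then extend the argument to minima where an example falls on a corner of the transfer function. Finally, two small examples show that the printed statement needs two corrections, and that its claim on support vectors refers to a suitable choice of multipliers.

## 1. Introduction

MLPs are trained on a non-convex cost, and SVMs (Vapnik, 1995) on a convex one. The main theorem of Collobert and Bengio (2004a, Theorem 4) nevertheless ties the two models together. It makes three claims about an MLP which minimizes the margin criterion with weight decay:

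- the output layer is an SVM in the hidden layer space;
- each hidden unit is a "local" SVM on the examples lying in its linear range;
- a support vector of the output layer is a support vector of each unit whose linear range contains it.

The only earlier proof we know verifies all the Karush-Kuhn-Tucker (KKT) conditions. Its authors call it fastidious and defer it to a report (Collobert & Bengio, 2004b).¹ That route requires deriving the optimality conditions of the non-convex problem and matching them with those of each SVM. The aim of this paper is to remove both steps. Our proof consists of one algebraic identity, one convexity inequality, and a restriction of variables. It uses no slack variables, no derivative of the network, and no multiplier theorem for non-convex problems.

The ingredients are classical. Linearizing inside a convex function is standard in composite optimization (Fletcher, 1987; Burke & Engle, 2018). The closest relative of our convex problem is the tangent kernel SVM of Lyu and Li (2020), obtained for homogeneous networks as a consequence of KKT conditions. Vardi et al. (2022) study margin maximization one layer at a time, also starting from KKT points. Laurent and von Brecht (2018) show the importance of non-differentiable minima in piecewise linear networks. What we add is the observation that all the SVMs of the theorem are restrictions of one convex problem, together with a treatment of the corners.

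Section 2 sets the notation, and Section 3 contains the proof. The original optimality conditions involve the derivative of the transfer function, and Section 3 covers every minimum at which these derivatives exist. Section 4 covers all remaining minima. Section 5 shows that our departures from the printed statement are necessary.

¹ We rely on the description of this proof in the conference paper, and have not consulted the report.

## 2. Framework Definition

Let $(x_l,y_l)\in\mathbb R^n\times\{-1,1\}$, $1\le l\le L$, be the training examples. Write $|z|_+=\max(0,z)$ and $h(z)=\max(-1,\min(1,z))$. An MLP with $N$ hidden units and parameters $\theta=(w,b,(v_i,d_i)_{i\le N})$ computes

$$f_\theta(x)=w\cdot\Phi(x)+b,\qquad \Phi_i(x)=h(v_i\cdot x+d_i).$$

Given $\mu,\nu>0$, its cost is

$$J(\theta)=\Omega(\theta)+\frac1L\sum_l|1-y_lf_\theta(x_l)|_+,\qquad \Omega(\theta)=\frac\mu2\|w\|^2+\frac\nu2\sum_i\|v_i\|^2 .$$

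From now on $\theta$ is a fixed local minimum of $J$. Primed symbols refer to a variable parameter vector $\theta'$. With $w^i$ the $i$-th coordinate of $w$, put

$$z_{il}=v_i\cdot x_l+d_i,\qquad S_i=\{l:|z_{il}|\le1\},\qquad c_{il}=1-y_l\Big(b+\sum_{k\ne i}w^k\Phi_k(x_l)\Big).$$

The *global SVM* and the $i$-th *local SVM* minimize respectively

$$J_0(w',b')=\frac\mu2\|w'\|^2+\frac1L\sum_l\big|1-y_l(w'\cdot\Phi(x_l)+b')\big|_+,$$

$$J_i(v_i',d_i')=\frac\nu2\|v_i'\|^2+\frac1L\sum_{l\in S_i}\big|c_{il}-y_lw^i(v_i'\cdot x_l+d_i')\big|_+ .$$

The soft constraints of the local SVM are thus $y_lw^i(v_i'\cdot x_l+d_i')\ge c_{il}$. These are the constraints (22) of Collobert and Bengio (2004a), with a missing factor $w^i$ restored. Equivalently, when $w^i\neq0$, the printed constraints apply to the rescaled hyper-plane $(w^iv_i,w^id_i)$, with weight decay $\nu/(w^i)^2$.

Let us now recall how support vectors are defined. An SVM cost has the form

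$$F(p)=A(p)+\sum_lC_l\,|r_l(p)|_+,\tag{1}$$

with $C_l\ge0$, and with $A$ and the *residuals* $r_l$ real-valued convex functions on a Euclidean space. Suppose that $F$ is minimal at $p^\star$. Numbers $\alpha_l\in[0,C_l]$ are *multipliers* of $F$ if

$$A(p)+\sum_l\alpha_l\,r_l(p)\ \ge\ F(p^\star)\qquad\text{for all }p.\tag{2}$$

These are the solutions of the usual dual problem, and the *support vectors* are the examples with $\alpha_l>0$. Since $\alpha_lr\le C_l|r|_+$ for every real $r$, inequality (2) is an equality at $p^\star$, and

$$\alpha_l\,r_l(p^\star)=C_l\,|r_l(p^\star)|_+\qquad\text{for all }l.\tag{3}$$

Multipliers always exist. For completeness, here is the textbook argument (Rockafellar, 1970). The function $\varphi(u)=\inf_p\{A(p)+\sum_lC_l|r_l(p)+u_l|_+\}$ is finite and convex, so it has a subgradient $\alpha$ at $0$. As $\varphi$ is non-decreasing and $C_l$-Lipschitz in $u_l$, we have $\alpha_l\in[0,C_l]$. Finally, $A(p)\ge\varphi(-r(p))\ge\varphi(0)-\alpha\cdot r(p)$, which is (2).

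## 3. A Very Simple Proof

We assume in this section that no example falls on a corner of $h$, that is, $|z_{il}|\ne1$ for all $i,l$. Consider the convex cost

$$G(\theta')=\Omega(\theta')+\frac1L\sum_l|r_l(\theta')|_+,$$

whose residuals are the affine functions

$$r_l(\theta')=1-y_l\big(w'\cdot\Phi(x_l)+b'\big)-\sum_{i:\,l\in S_i}\delta_{il},\qquad \delta_{il}=y_lw^i(z'_{il}-z_{il}).\tag{4}$$

**The MLP minimizes $G$.** We start from the identity

$$w'\cdot\Phi'=w'\cdot\Phi+w\cdot(\Phi'-\Phi)+(w'-w)\cdot(\Phi'-\Phi).\tag{5}$$

For $\theta'$ near $\theta$, the difference $\Phi_i'(x_l)-\Phi_i(x_l)$ equals $z_{il}'-z_{il}$ if $l\in S_i$, and $0$ otherwise. The last term of (5) is of second order. Hence

$$J(\theta')\le G(\theta')+O(\|\theta'-\theta\|^2),\qquad J(\theta)=G(\theta).\tag{6}$$

For an arbitrary $\theta'$ and small $t>0$, local minimality, (6) and the convexity of $G$ give

$$G(\theta)\ \le\ J\big(\theta+t(\theta'-\theta)\big)\ \le\ (1-t)\,G(\theta)+t\,G(\theta')+O(t^2).\tag{7}$$

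Thus $G(\theta)\le G(\theta')+O(t)$, and letting $t\to0$ shows that $\theta$ is a global minimum of $G$. Let $\alpha$ be multipliers of $G$.

**Each SVM is a restriction of $G$.** Freeze some variables at their values in $\theta$. The minimum remains a minimum, and inequality (2) remains true. Terms which have become constant can be deleted, since by (3) they contribute equally to both sides of (2). If only $(w',b')$ is left free, the resulting cost is $J_0$. If only $(v_i',d_i')$ is left free, then $r_l$ equals $c_{il}-y_lw^iz'_{il}$ for $l\in S_i$ and is constant otherwise, so the resulting cost is $J_i$. We have proved the following theorem.

**Theorem 1** *Let $\theta$ be a local minimum of $J$ with no example on a corner. Then:*

*(a) $(w,b)$ solves the global SVM.*

*(b) Each $(v_i,d_i)$ solves the $i$-th local SVM.*

*(c) The global SVM has multipliers $\alpha$ such that, for every $i$, $(\alpha_l)_{l\in S_i}$ are multipliers of the $i$-th local SVM. In particular, a global support vector with $|v_i\cdot x_l+d_i|\le1$ is a support vector of the $i$-th unit.*

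Note that multipliers are needed only for (c), whose statement involves them. The sparse expansions of the weights are now consequences of the theorem. Indeed, each solution minimizes the left side of (2), a quadratic function, so

$$w=\frac1\mu\sum_l\alpha_ly_l\Phi(x_l),\qquad v_i=\frac{w^i}\nu\sum_{l\in S_i}\alpha_ly_lx_l .$$

## 4. Extension to Corners

We now let $\theta$ be any local minimum. The only corners which matter for unit $i$ are those in

$$E_i=\{l:\ |z_{il}|=1,\ \ y_lw^iz_{il}>0\}\subseteq S_i .$$

On these examples the unit already contributes $|w^i|$ to $y_lf_\theta(x_l)$, and it cannot contribute more. We therefore define $\bar J_i$ as $J_i$ with the target $c_{il}$ replaced by $\min(c_{il},|w^i|)$ for $l\in E_i$.

For $\theta'$ near $\theta$, we have

$$y_lw^i\big(\Phi_i'(x_l)-\Phi_i(x_l)\big)=\begin{cases}0&\text{if }|z_{il}|>1,\\ \delta_{il}&\text{if }|z_{il}|<1,\\ \min(\delta_{il},0)&\text{if }l\in E_i,\\ \max(\delta_{il},0)\ \ (\ge\delta_{il})&\text{at the other corners.}\end{cases}$$

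Accordingly, replace $\delta_{il}$ by $\min(\delta_{il},0)$ in the sum in (4) whenever $l\in E_i$. The residuals are convex, and (5) still gives (6). By (7), $\theta$ minimizes the new $G$. Let $\alpha$ be multipliers of this $G$. Leaving only $(w',b')$ free shows, as before, that $(w,b)$ minimizes $J_0$ with multipliers $\alpha$.

Now leave only $(v_i',d_i')$ free, and write $e_l=1-y_lf_\theta(x_l)$. The terms with $l\notin E_i$ are as in Section 3. For $l\in E_i$ we have $e_l=c_{il}-|w^i|$ and $r_l=e_l+|-\delta_{il}|_+$. Separating the cases $e_l\ge0$ and $e_l<0$, we find

$$|r_l|_+=|e_l|_++\big|\min(e_l,0)-\delta_{il}\big|_+ .$$

Here $\min(e_l,0)-\delta_{il}=\min(c_{il},|w^i|)-y_lw^iz_{il}'$ is the residual of $\bar J_i$. The restriction of $G$ is thus $\bar J_i$ plus a constant, and $(v_i,d_i)$ minimizes $\bar J_i$.

It remains to find multipliers of $\bar J_i$. Restrict inequality (2) for $G$ and cancel the constants, including $\alpha_le_l=|e_l|_+/L$ for $l\in E_i$. This gives

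$$\frac\nu2\|v_i'\|^2+\sum_{l\in S_i\setminus E_i}\alpha_l\,(c_{il}-y_lw^iz_{il}')+\sum_{l\in E_i}\alpha_l\,|-\delta_{il}|_+\ \ge\ \bar J_i(v_i,d_i),\tag{8}$$

with equality at $(v_i,d_i)$. The left side has the form (1), with $C_l=\alpha_l$ for $l\in E_i$. It therefore has multipliers $\beta_{il}\in[0,\alpha_l]$, which means that (8) stays true with $-\beta_{il}\delta_{il}$ in place of $\alpha_l|-\delta_{il}|_+$. By (3), $e_l<0$ forces $\alpha_l=0$, so $\beta_{il}\min(e_l,0)=0$. The resulting inequality is therefore (2) for $\bar J_i$, and we obtain the general statement.

**Theorem 2** *Let $\theta$ be any local minimum of $J$. Then $(w,b)$ minimizes $J_0$, and each $(v_i,d_i)$ minimizes $\bar J_i$. Moreover, there are multipliers $\alpha$ of $J_0$ and $\beta_i$ of each $\bar J_i$ such that*

$$\beta_{il}=\alpha_l\quad(l\in S_i\setminus E_i),\qquad 0\le\beta_{il}\le\alpha_l\quad(l\in E_i).$$

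The conclusions of Theorem 1 thus hold unchanged for every unit with $E_i$ empty.

Support vectors are sometimes defined instead as the examples with a non-negative residual. For $l\in S_i$, the global residual at $\theta$ is $e_l$, and the local one is $e_l$ or $\min(e_l,0)$. With that definition, global and local support vectors coincide on all of $S_i$, corners included.

## 5. A Note on the Original Statement

We now show that the adjustments made above are needed, even at global minima. Take one hidden unit $(v,d)$ and the four examples

$$x_1=-x_2=(1,0),\qquad x_3=-x_4=(1,1),$$

each labeled by its first coordinate. For arbitrary parameters, let $e_l=1-y_lf_\theta(x_l)$, $a=|w|$ and $q=\min(|v\cdot x_1|,1)$. Since $h$ is 1-Lipschitz and bounded by 1,

$$e_1+e_2\ge2-2aq,\qquad e_3+e_4\ge2-2a,\qquad\|v\|\ge q.\tag{9}$$

Both minima below have $w\neq0$, all targets $c_{1l}$ equal to 1, all examples in $S_1$, and a zero second coordinate of $v$. Looking at this coordinate gives two facts about a local SVM, whatever its targets and weight decay.

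(i) If all four residuals are positive, $(v,d)$ is not a solution. Raising the coordinate by a small $\varepsilon$ lowers the loss in proportion to $\varepsilon$, and costs only $O(\varepsilon^2)$ in weight decay.

(ii) If $(v,d)$ is a solution, examples 3 and 4 have zero multipliers. Indeed, $(v,d)$ minimizes the left side of (2), which forces $w(\beta_3+\beta_4)=0$.

**A minimum without corners.** Let $\mu=1/16$ and $\nu=1$. By (9),

$$J\ge\frac{a^2}{32}+\frac{q^2}2+\frac12|1-aq|_+\ge\frac{aq}4+\frac12|1-aq|_+\ge\frac14 .$$

This value is reached at $w=2$, $v=(1/2,0)$, $b=d=0$. Without the factor $w$ in the local constraints, all local residuals would equal $1/2$. By (i), this factor cannot be omitted.

Furthermore, the numbers $\alpha_l=1/16$ are multipliers of $J_0$: the left side of (2) is $(w'-2)^2/32+1/8$, and $J_0(w,b)=1/8$. They make all four examples global support vectors. By (ii), claim (c) cannot hold for *every* choice of global multipliers when these are not unique.

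**A minimum on the corners.** Let $\mu=2$ and $\nu=1/4$. By (9),

$$J\ge a^2+\frac{q^2}8+1-\frac{a(q+1)}2=\Big(a-\frac{q+1}4\Big)^2+\frac{(q-1)^2}{16}+\frac78 .$$

The value $7/8$ is reached at $w=1/2$, $v=(1,0)$, $b=d=0$, where all four examples are in $E_1$. All residuals of $J_1$ equal $1/2$. By (i), the hidden unit does not minimize $J_1$, so the targets have to be changed at such corners.

Finally, (3) forces $\alpha_l=1/4$ for all $l$, while examples 3 and 4 have zero local multipliers by (ii). The exception made for $E_i$ in Theorem 2 therefore cannot be removed.

## 6. Conclusion

We have shown that a locally optimal MLP minimizes one convex cost, and that the global and local SVMs of Collobert and Bengio are restrictions of this cost. Restriction preserves both solutions and multipliers, which proves their theorem and explains why the support vectors are shared. The same argument applies at the corners of the transfer function, where the printed statement can fail, and gives a version valid at every local minimum.

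## References

Burke, J. V., & Engle, A. (2018). *Line search and trust-region methods for convex-composite optimization.* arXiv:1806.05218.

Collobert, R., & Bengio, S. (2004a). Links between Perceptrons, MLPs and SVMs. *International Conference on Machine Learning.*

Collobert, R., & Bengio, S. (2004b). *Links between Perceptrons, MLPs and SVMs* (Technical Report 04-06). IDIAP.

Fletcher, R. (1987). *Practical methods of optimization.* John Wiley & Sons.

Laurent, T., & von Brecht, J. H. (2018). The multilinear structure of ReLU networks. *International Conference on Machine Learning.* arXiv:1712.10132.

Lyu, K., & Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *International Conference on Learning Representations.* arXiv:1906.05890.

Rockafellar, R. T. (1970). *Convex analysis.* Princeton University Press.

Vapnik, V. (1995). *The nature of statistical learning theory.* Springer.

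Vardi, G., Shamir, O., & Srebro, N. (2022). On margin maximization in linear and ReLU networks. *Advances in Neural Information Processing Systems.* arXiv:2110.02732.
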